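# Locally Private $Z$-tests and $T$-tests: A Trichotomy for the Cost of A Priori Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally private confidence interval of length $O(\sigma)$ for a Gaussian mean in $[-R,R]$ requires $\Omega(\log(R/\sigma)/\epsilon^2)$ users. We determine when a hypothesis test must pay this price. Consider $k\ge2$ Gaussian populations with means in $[-R,R]$ and standard deviations in $[\sigma_{\min},\sigma_{\max}]$. Let the hypothesis be $p(\mu)=0$ or $p(\mu)\le0$, where $p$ is an irreducible homogeneous polynomial that involves every mean and changes sign. Detecting an effect of $\Delta$ standard deviations with error $\beta$ takes
$$\Theta\Big(\frac1{\epsilon^2}\Big(\frac{\log(1/\beta)}{\Delta^2}+\log\log\frac{3\sigma_{\max}}{\sigma_{\min}}+\Lambda\Big)\Big)$$
users, and $\Lambda$ has only three possible orders. It is $0$ for linear equations. It is $\log\log(R/\sigma_{\min})$ for all other hypotheses that a Box–Cox transformation makes linear. It is $\log(R/\sigma_{\min})$ for everything else. The protocols ask each user for one randomized bit, and the lower bounds hold under arbitrary interaction.

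## 1 Introduction

In the local model of differential privacy (Warner, 1965; Kasiviswanathan et al., 2008), every user randomizes her own datum before anyone else sees it. Gaboardi, Rogers and Sheffet (2018) brought the $Z$-test and confidence intervals for a Gaussian mean into this model. Their protocols need a priori bounds $|\mu|\le R$ and $\sigma\ge\sigma_{\min}$. They proved that such bounds have an unavoidable cost: an interval of length $O(\sigma)$ takes $\Omega(\log(R/\sigma)/\epsilon^2)$ users.

One of their motivations is testing hypotheses, for example that several populations have the same mean. A test built from confidence intervals inherits the logarithmic cost. But a test outputs only one bit, and the analyst may not need to learn where the data lie. This work asks which hypotheses can be tested without locating the data, and at what price.

There are $k\ge2$ populations with $n$ users each. Users in population $i$ hold independent draws from $\mathcal N(\mu_i,\sigma_i^2)$, where $\mu\in[-R,R]^k$ and $\sigma_i\in[\sigma_{\min},\sigma_{\max}]$. A *tester* for a null set $S$ must, with probability at least $1-\beta$,

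* accept if $\mu\in S$, and
* reject if $\operatorname{dist}(\mu,S)\ge\Delta\max_i\sigma_i$.

Distances are in the maximum norm. The case $\sigma_{\min}=\sigma_{\max}$ is a $Z$-test, and the general case is a $T$-test with possibly unequal variances. Let $n^*$ be the least $n$ that admits an $\epsilon$-locally differentially private ($\epsilon$-LDP) tester. Without privacy, $O(\log(1/\beta)/\Delta^2)$ samples suffice for every $S$, whatever the bounds.

**Our Contribution.** Call a real polynomial $p(x_1,\dots,x_k)$ *admissible* if it is irreducible, depends on every variable, and takes both signs in $(-1,1)^k$. Define
$$Z^\circ=\{x\in(-1,1)^k: p(x)=0,\ \partial_ip(x)\ne0\text{ for all }i\},$$
$$Z=\overline{Z^\circ},\qquad Z^-=\overline{\{x\in(-1,1)^k:p(x)<0\}}.$$
The *two-sided* hypothesis is $S=R\cdot Z$, and the *one-sided* hypothesis is $S=R\cdot Z^-$. For homogeneous $p$ these are $p(\mu)=0$ and $p(\mu)\le0$, with any stray pieces of codimension at least two removed. Homogeneous hypotheses are those that do not depend on the unit of measurement.

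We call $p$ *additive* if, near some point of $Z^\circ$, the set $Z$ is given by
$$h_1(x_1)+\dots+h_k(x_k)=0$$
for analytic functions $h_i$ with nonvanishing derivatives.

**Theorem 1.** *Let $p$ be admissible. Let $\epsilon,\Delta\in(0,1]$, $\beta\in(0,1/4]$ and $\sigma_{\max}\le R$, and let $\rho=R/\sigma_{\min}$ exceed a constant depending on $p$. Then, with constants depending only on $p$,*
$$n^*=\Theta\Big(\frac1{\epsilon^2}\Big(\frac{\log(1/\beta)}{\Delta^2}+\log\log\frac{3\sigma_{\max}}{\sigma_{\min}}+\Lambda\Big)\Big),$$
*where*

* *(a) $\Lambda=0$ if $p$ has degree one and the hypothesis is two-sided;*
* *(b) $\Lambda=\log\log\rho$ if $p$ is additive, and either the hypothesis is one-sided or $p$ is homogeneous of degree at least two;*
* *(c) $\Lambda=\log\rho$ if $p$ is not additive.*

*The upper bounds are attained by one-shot protocols. The lower bounds hold for fully interactive protocols, even when all variances are equal.*

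These cases cover every homogeneous hypothesis and every one-sided hypothesis. The remaining case is a two-sided hypothesis with $p$ additive, nonlinear and inhomogeneous. There we prove the upper bound of (b), but do not determine the exact order.

A homogeneous $p$ is additive exactly when its equation is locally linear in $|x_i|^\alpha$, for a common exponent $\alpha$, or in $\log|x_i|$ (Proposition 7). These are the transformations of Box and Cox (1964). Some examples follow.

| Hypothesis | $\Lambda$ |
|---|---|
| $\mu_1=\mu_2$; $\quad\mu_1-\mu_2=\mu_3-\mu_4$ | $0$ |
| $\mu_1\le\mu_2$; $\quad\mu_1\mu_4=\mu_2\mu_3$; $\quad\mu_1^2+\mu_2^2=\mu_3^2$ | $\log\log\rho$ |
| $\mu_1^2+\mu_2^2=\mu_1\mu_3$; $\quad(\mu_1-\mu_2)\mu_6=(\mu_4-\mu_5)\mu_3$ | $\log\rho$ |

In particular, the two-sided two-sample $T$-test needs no bound on the means. Its dependence on the variance bounds is doubly logarithmic, exponentially smaller than that of a test built from intervals.

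### 1.1 Our Techniques: Overview

**Agreeing on a Mean.** Karwa and Vadhan (2018) estimate $\sigma$ from differences of two samples, which no single user can form. However, the characteristic function of such a difference is $|\mathbb Ee^{\mathrm i\omega X}|^2$, which can be estimated locally. A binary search over $\log\omega$ then finds the scale. The phase of $\mathbb Ee^{\mathrm i\omega X}$ yields a lattice that passes very close to $\mu$. The analyst does not know which lattice point is the close one, but almost every user does, because it is the one nearest her datum. Each population can now act as one party in a communication protocol.

**The Additive Case.** The parties can test whether a sum is small with a constant number of bits, and find its sign with doubly logarithmically many. We show that an additive algebraic hypersurface, including its singular points, can be handled by finitely many sign tests.

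**Lower Bounds.** We extend the group privacy lemma of Gaboardi et al. to fully interactive protocols. This reduces the lower bounds involving $R$ to estimates for product functions $\prod_if_i(\mu_i)$. The doubly logarithmic bounds come from orthogonality between scales. For the logarithmic bound, we show that a product function can detect the hypersurface only where the local frequencies of its factors line up with the normal vector. Frequencies chosen separately by the parties rarely do so unless the hypersurface is additive.

### 1.2 Related Work

Joseph, Kulkarni, Mao and Wu (2019) estimate a Gaussian mean in at most two rounds, with logarithmic dependence on the a priori bounds. Our agreement step builds on their ideas of reducing data modulo a scale and centering at the nearest point of a public grid. Kalinin and Steinberger (2024) find the optimal asymptotic variance for small $\epsilon$. Ding et al. (2018) compare the means of two bounded populations, and Kent et al. (2025) study nonparametric two-sample tests. Bell et al. (2020) and Ghazi et al. (2023) compute pairwise statistics locally. We know of no earlier work that determines how the cost of a test depends on the a priori bounds.

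McGregor et al. (2010) and Joseph, Mao and Roth (2020) connect privacy with communication complexity. The latter simulate two parties by two groups of users with identical data. Duchi and Rogers (2019) and Joseph, Mao, Neel and Roth (2019) prove information bounds under full interaction, and Lemma 15 is a relative of these. The communication needed to compare sums is known (Nisan, 1993; Viola, 2015), as is the discrepancy of greater-than (Braverman and Weinstein, 2012). Lemmas 11 and 18 are real-valued variants of those results.

The division between additive and non-additive surfaces is classical in web geometry (Blaschke and Bol, 1938), and it underlies the theorem of Elekes and Szabó (2012). The estimate behind Theorem 21 is a smoothing inequality of the kind proved for three functions by Christ (2020), following Joly, Métivier and Rauch (1995). We give a direct proof of the form we need. It follows Christ's passage from local frequencies to sublevel sets, and uses an argument of Carbery, Christ and Wright (1999).

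## 2 Preliminaries

The letters $c,C,q$ denote positive constants that depend only on $p$ and may change from line to line.

**Definition 2.** In a *fully interactive* protocol, the analyst repeatedly selects a user and a randomizer, based on public coins and earlier messages. The user replies with a message from a countable set. The protocol is $\epsilon$-LDP if, for every value of the public coins, changing one datum changes the probability of any transcript by a factor of at most $e^\epsilon$. It is *one-shot* if no user is selected twice.

### 2.1 Basic Tools

**Claim 3.** *For $f:\mathbb R\to[-1,1]$, one can estimate $\mathbb Ef(X)$ within $a$, with probability $1-\beta$, from one randomized-response bit of each of $O(\log(1/\beta)/(\epsilon a)^2)$ users.*

*Proof.* Each user draws a sign with mean $f(X)$ and flips it with probability $1/(1+e^\epsilon)$. The reports have mean $\tanh(\epsilon/2)\,\mathbb Ef(X)$. Apply Hoeffding's inequality. ∎

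The next lemma is the backtracking walk of Feige et al. (1994).

**Lemma 4.** *Let a binary tree of depth $b$ have an unknown target leaf. Suppose we may ask whether the target lies below a given node and, if so, below which child. If each answer is correct with probability at least $0.9$ given the past, then $O(b+\log(1/\beta))$ questions find the target with probability $1-\beta$.*

*Proof.* Attach an infinite path below each leaf, and treat its nodes as copies of that leaf. Start at the root. Move to the indicated child, or move up (if possible) when told that the target is elsewhere. A correct answer gains one step along the route to the far end of the target's path, and a wrong answer loses at most one. By the Azuma–Hoeffding inequality, the net gain after $O(b+\log(1/\beta))$ steps exceeds $b$ with probability $1-\beta$. The walk is then on the target's path. ∎

A *gauge* for an unknown $v\ge0$ is a procedure that, given $s>0$, returns $e^{-v^2/2s^2}$ within $0.1$ with probability at least $0.99$.

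**Lemma 5.** *One call to a gauge distinguishes $v\le s$ from $v\ge2s$ with probability $0.99$. If $v\in[v_0,v_1]$ with $v_0>0$, then $O(\log\log(3v_1/v_0)+\log(1/\beta))$ calls find $\hat v\in[v,8v)$ with probability $1-\beta$.*

*Proof.* For the first part, compare the output with $0.4$. This answers the question "is $v\le s$?" reliably unless $s\in(v/2,v)$, and that interval contains at most one power of two.

Split the powers of two in $[v_0,8v_1)$ into three classes by their exponent modulo $3$. In each class, search for the least $s\ge v$ by Lemma 4, with three comparisons per node. At least two classes involve only reliable comparisons. With probability $1-\beta$ both return values in $[v,8v)$. Output the median of the three results. ∎

### 2.2 Additive Polynomials

We use the following standard facts (Bochnak, Coste and Roy, 1998).

* The common real zeros of two coprime polynomials form a set of dimension at most $k-2$. Such a set cannot disconnect a convex open set.
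* A semialgebraic set has finitely many connected components.
* A positive semialgebraic function of $\tau>0$ is at least $\tau^q$ for small $\tau$.

Thus the zeros of $p$ in $(-1,1)^k\setminus Z^\circ$ have dimension at most $k-2$, and $Z^\circ$ is nonempty. Also, a polynomial that vanishes on a nonempty open subset of $Z^\circ$ is a multiple of $p$.

Near a point of $Z^\circ$, the set $Z$ is an analytic graph $x_k=g(x_1,\dots,x_{k-1})$ whose partial derivatives $g_i$ are nonzero. For distinct $i,j<k$ put $L_{ij}=\log|g_i/g_j|$, and consider the equations
$$\partial_i\partial_jL_{ij}=0,\qquad \partial_lL_{ij}=0\quad(l\notin\{i,j\}).\tag{1}$$

**Lemma 6.** *(i) If $p$ is additive, then (1) holds throughout $Z^\circ$, and $Z$ has an additive description near every point of $Z^\circ$. If $p$ is not additive, then $k\ge3$ and (1) fails at some point of $Z^\circ$.*

*(ii) If $k\ge3$, two additive descriptions near the same point satisfy $\tilde h_i'=\lambda h_i'$ for a single constant $\lambda$.*

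*Proof.* (i) For $k=2$, take $h_1=g$ and $h_2(x)=-x$. Let $k\ge3$. An additive description gives $g_i/g_j=h_i'(x_i)/h_j'(x_j)$, which implies (1) locally.

Conversely, suppose (1) holds on a box. Then $L_{i1}=u_i(x_i)-v_i(x_1)$ for $i>1$. The equations $\partial_1L_{ij}=0$ show that the $v_i$ differ by constants, so we may write $L_{ij}=u_i(x_i)-u_j(x_j)$ for all $i,j$. Set $h_i'=\operatorname{sign}(g_i)e^{u_i}$. The gradients of $g$ and $\sum_{i<k}h_i$ are parallel, so $g=G(\sum_{i<k}h_i)$ with $G'\ne0$. Take $h_k=-G^{-1}$.

The left sides of (1) are rational functions of $x$ whose denominators are products of the $\partial_ip$. If they vanish on an open subset of $Z^\circ$, they therefore vanish on all of it.

(ii) The two gradients are parallel on $Z$, so $\tilde h_i'(x_i)/h_i'(x_i)=\tilde h_j'(x_j)/h_j'(x_j)$ there. Since $k\ge3$, the coordinates $x_i$ and $x_j$ vary independently on $Z$. Both ratios are therefore constant. ∎

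This verifies the last row of the table. In its first example $g_1/g_2=(x_1^2-x_2^2)/(2x_1x_2)$, so $\partial_1\partial_2L_{12}\neq0$. In the second, $g_1/g_3=-x_3/(x_1-x_2)$ depends on $x_2$.

The next statement parallels Bergson's (1936) description of additive homothetic utilities.

**Proposition 7.** *A homogeneous admissible $p$ is additive if and only if, near some point of $Z^\circ$ with nonzero coordinates, $Z$ is given by*
$$\sum_ic_i|x_i|^\alpha=0\quad(\alpha\ne0),\qquad\text{or by}\qquad\sum_ic_i\log|x_i|=c_0\ \text{ with }\sum_{i=1}^kc_i=0,$$
*where $c_1,\dots,c_k\ne0$. We refer to the second form as $\alpha=0$. If $p$ is additive and nonlinear, then $k\ge3$ and $\alpha\ne1$.*

*Proof.* Both forms are additive. If $k=2$, then $p$ has a real linear factor, so it is linear.

Let $k\ge3$, and take an additive description near a point with nonzero coordinates. For $t$ near $1$, the functions $h_i(tx)$ also describe $Z$. Lemma 6(ii) gives $th_i'(tx)=\lambda(t)h_i'(x)$. Differentiating at $t=1$ gives $(xh_i')'=\alpha h_i'$ with $\alpha=\lambda'(1)$, so $xh_i'(x)=c_i|x|^\alpha$. Since $Z$ is locally a cone, $\sum_ix_ih_i'(x_i)=0$ on $Z$. This yields the two forms. If $\alpha=1$, then $p$ divides a linear form. ∎

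## 3 From Testing to Communication

Fix a constant $K\ge2$. In the communication problem $\mathrm{Near}(S,\tau)$, party $i$ holds $m_i\in[-R,R]$. The parties share coins and write on a common blackboard. They must accept if $\operatorname{dist}(m,S)\le\tau$ and reject if $\operatorname{dist}(m,S)\ge K\tau$. Algorithm 1 turns a protocol for this problem into a tester. Every query goes to fresh users.

> **Algorithm 1: Agree and Test.** Set $a=\Delta/(16K)$. Run steps 1–3 in each population $i$.
>
> 1. Find $\hat\sigma_i$ by Lemma 5. As the gauge, use an estimate of $|\mathbb Ee^{\mathrm iX/s}|$ from Claim 3.
> 2. Estimate the real and imaginary parts of $\mathbb Ee^{\mathrm iX/\hat\sigma_i}$ within $a/100$. Let $\theta_i$ be the argument of the estimate.
> 3. Publish the lattice $\hat\sigma_i(\theta_i+2\pi\mathbb Z)$. Every later user rounds her datum to the nearest lattice point and clips the result to $[-R,R]$.
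> 4. Set $\tau=a\max_i\hat\sigma_i$, and draw the coins of the protocol for $\mathrm{Near}(S,\tau)$.
> 5. Walk on the protocol tree as in Lemma 4. At each node, ask $O(1/\epsilon^2)$ users of each population two things: whether that party's messages so far agree with their rounded datum, and what its next bit would be. Take the majority answers, found by Claim 3.
> 6. Output the decision at the leaf reached.

**Theorem 8.** *Algorithm 1 is one-shot and $\epsilon$-LDP.*

*Proof.* Each user sends one bit through randomized response. ∎

**Theorem 9.** *Let $S\subseteq[-R,R]^k$ be any null set, where $R=\infty$ is allowed. Suppose that for every $\tau\ge a\sigma_{\min}$, the problem $\mathrm{Near}(S,\tau)$ has a protocol with $b$ bits and error $\beta/3$. Then Algorithm 1 is a tester with*
$$n=O\Big(\frac1{\epsilon^2}\Big(\frac{\log(1/\beta)}{\Delta^2}+\log\log\frac{3\sigma_{\max}}{\sigma_{\min}}+b\Big)\Big),$$
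*where the constant depends only on $k$ and $K$.*

We first analyze steps 1–3, which account for the first two terms.

**Lemma 10.** *With probability $1-\beta/3$, the following holds for every $i$. We have $\hat\sigma_i\in[\sigma_i,8\sigma_i)$, and there is a point $m_i$ with $|m_i-\mu_i|\le a\sigma_i$ such that a fresh user's rounded datum equals $m_i$ with probability at least $0.99$.*

*Proof.* We have $\mathbb Ee^{\mathrm iX/s}=e^{\mathrm i\mu_i/s}e^{-\sigma_i^2/2s^2}$. So step 1 has a gauge that costs $O(1/\epsilon^2)$ users per call, and Lemma 5 gives the claim on $\hat\sigma_i$.

At $s=\hat\sigma_i$ the modulus exceeds $0.6$. Hence $\theta_i$ equals $\mu_i/\hat\sigma_i$ modulo $2\pi$, up to an error of at most $a/8$. Some lattice point is therefore within $a\sigma_i$ of $\mu_i$. A datum within $3\sigma_i$ of $\mu_i$ is rounded to this point, because $3+a<\pi$. Clipping only moves the point closer to $\mu_i$. ∎

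*Proof of Theorem 9.* Condition on the event of Lemma 10. Then $\|m-\mu\|\le\tau$ and $\Delta\max_i\sigma_i\ge2K\tau$. So $\operatorname{dist}(m,S)\le\tau$ under the null, and $\operatorname{dist}(m,S)\ge K\tau$ under the alternative.

A node lies on the protocol's path for input $m$ exactly when every party agrees with its own messages leading to that node. A fresh user of population $i$ answers according to $m_i$ with probability $0.99$. So step 5 answers each question of Lemma 4 correctly with probability $0.9$. The walk finds the correct leaf with probability $1-\beta/3$, using $O((b+\log(1/\beta))/\epsilon^2)$ users. The three errors sum to $\beta$. ∎

From now on we scale so that $R=1$, unless stated otherwise. For any $S$, the parties can announce their inputs to accuracy $\tau$, which solves $\mathrm{Near}$ with $K=4$. This costs $O(\log\rho+\log(1/\Delta))$ bits and proves the upper bound in Theorem 1(c).

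## 4 Testing Linear Hypotheses

**Lemma 11.** *Let party $i$ hold a real number $a_i$, and let $A=\sum_ia_i$. With error $\beta$:*

* *(i) $O(\log(1/\beta))$ bits distinguish $|A|\le s$ from $|A|\ge2s$;*
* *(ii) if $\gamma\le|A|\le M$, then $O(\log\log(3M/\gamma)+\log(1/\beta))$ bits determine the sign of $A$.*

*Proof.* Draw a public $G\sim\mathcal N(0,1)$. Each party announces $Ga_i/s$ modulo $2\pi$, to accuracy $0.01/k$. This determines $\cos(GA/s)$ within $0.01$. Since $\mathbb E\cos(GA/s)=e^{-A^2/2s^2}$, a constant number of repetitions gives a gauge for $|A|$.

Part (i) follows from Lemma 5 and a majority vote. For (ii), find $s\in[|A|,8|A|)$ by Lemma 5. The parties then announce $a_i/s$ modulo $2\pi$ to the same accuracy. Since $1/8<|A|/s\le1$, this reveals the sign. ∎

**Theorem 12.** *If $p$ has degree one, then for a suitable $K$ the problem $\mathrm{Near}(Z,\tau)$ takes $O(\log(1/\beta))$ bits.*

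*Proof.* On the cube, $c\operatorname{dist}(x,Z)\le|p(x)|\le C\operatorname{dist}(x,Z)$. For the left inequality, move $x$ toward a fixed point where $p$ has the opposite sign. Take $K=2C/c$, and apply Lemma 11(i) to $A=p(m)$ with $s=C\tau$. ∎

With Theorem 9, this proves the upper bound in Theorem 1(a). For a hyperplane in $\mathbb R^k$ the same argument works with $R=\infty$. Applying it to each defining equation handles any linear subspace, including the null hypothesis $\mu_1=\dots=\mu_k$ of the analysis of variance.

## 5 Testing Additive Hypotheses

Additivity is a local property, so we first make it global. A *sheet* consists of an open box $I=\prod_iI_i\subseteq(-1,1)^k$ and a function $H=\sum_ih_i(x_i)$ on it. We require that each $h_i$ is analytic, that $\{H=0\}\subseteq Z$, and that
$$c\operatorname{dist}(x,\partial I_i)^{q}\le|h_i'(x)|\le C\operatorname{dist}(x,\partial I_i)^{-q}\qquad(x\in I_i).\tag{2}$$

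**Lemma 13.** *If $p$ is additive, the zero sets of finitely many sheets cover $Z^\circ$.*

*Proof.* It suffices to cover one connected component $\mathcal C$ of $Z^\circ$.

Let $k\ge3$, and take an additive description near a point of $\mathcal C$. Extend each $h_i$ to the largest interval $I_i\subseteq(-1,1)$ on which it is analytic with nonzero derivative. The hypersurface $\{H=0\}$ is convex in the coordinates $h_i(x_i)$, so it is connected. By analyticity, $p$ vanishes on all of it. Its points outside $Z^\circ$ have dimension at most $k-2$, so it lies in $Z$.

The set $\{H=0\}\cap\mathcal C$ is open in $\mathcal C$. To see that it is closed, let $x\in\mathcal C$ be a limit point. Take an additive description on a small box $\tilde I$ around $x$. This box contains a point of $\{H=0\}\cap\mathcal C$, and Lemma 6(ii) at that point shows that each $h_i$ extends to $\tilde I_i$. By maximality $\tilde I\subseteq I$, and then $H(x)=0$ by continuity. Thus $\mathcal C\subseteq\{H=0\}$.

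On $\mathcal C$ we have $h_1'(x_1)=h_2'(x_2)\,\partial_1p/\partial_2p$. Fix every coordinate except $x_1$ and $x_3$. Then $x_3$ is an algebraic function of $x_1$, and hence so is $h_1'$. The same holds for each $h_i'$.

If $k=2$, then $\mathcal C$ is the graph of an analytic algebraic function $g$ with $g'\ne0$ over an interval $I_1$. Take $H=g(x_1)-x_2$ and $I_2=(-1,1)$.

In both cases, $w=h_i'$ satisfies an equation $\sum_{l=0}^da_l(x)w^l=0$ with polynomial coefficients and $a_0,a_d\not\equiv0$. Cauchy's root bound, applied to $w$ and $1/w$, gives (2) near the endpoints. Continuity gives it elsewhere. ∎

**Theorem 14.** *If $p$ is additive and $S$ is $Z$ or $Z^-$, then $\mathrm{Near}(S,\tau)$ with $K=5$ takes $O(\log\log(3+1/\tau)+\log(1/\beta))$ bits.*

*Proof.* We may assume that $\tau$ is small, since otherwise the parties can announce their inputs to accuracy $\tau$ with $O(1)$ bits. Call $\pm1$ and the endpoints of all intervals in Lemma 13 the *cuts*.

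The points of $Z^\circ$ with no coordinate at a cut are dense in $Z$. By compactness there is $\omega>0$ with the following property: every point of $Z$ is within $\tau$ of a point of $Z^\circ$ whose coordinates are all at least $\omega$ from the cuts. The supremum of such $\omega$ is a semialgebraic function of $\tau$. So we may take $\omega=\tau^q\le\tau$.

*The two-sided test.* We construct a test that accepts if $\operatorname{dist}(m,Z)\le2\tau$ and rejects if $\operatorname{dist}(m,Z)>4\tau$. For each sheet, party $i$ forms the interval
$$J_i=\{x\in I_i:\ |x-m_i|\le4\tau,\ \operatorname{dist}(x,\partial I_i)\ge\omega/2\}$$
and announces whether it is empty. If none is empty, put
$$A_-=\sum_i\min_{J_i}h_i,\qquad A_+=\sum_i\max_{J_i}h_i.$$
By (2), both have absolute value at most $\tau^{-O(1)}$.

If $\operatorname{dist}(m,Z)\le2\tau$, some sheet has a zero $y$ with $[y_i-\omega/2,y_i+\omega/2]\subseteq J_i$ for every $i$. For this sheet, (2) gives $A_-\le-2\gamma$ and $A_+\ge2\gamma$, where $\gamma$ is a fixed power of $\tau$. If $\operatorname{dist}(m,Z)>4\tau$, no sheet has a zero in $\prod_iJ_i$, so every sheet has $A_->0$ or $A_+<0$.

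Apply Lemma 11(ii) to $A_-+\gamma$ and $A_+-\gamma$. Accept if, for some sheet, the first is reported negative and the second positive. In both cases above, the sign tests needed for correctness satisfy their promise.

*The one-sided test.* The cuts divide the cube into open boxes. Fix one of them, $B$. Let $H_1,\dots,H_r$ be the sheets that have a zero in $B$, keeping one for each distinct zero set in $B$. All are defined on the whole of $B$.

Their zero sets are distinct connected analytic hypersurfaces on which $p$ vanishes, and their gradients are nonzero. Dividing successively gives $p=F\,H_1\cdots H_r$ with $F$ analytic on $B$. At a point of $Z^\circ\cap B$, some $H_j$ vanishes and $\nabla p\ne0$, so $F\ne0$. The zeros of $F$ thus lie in an algebraic set of dimension at most $k-2$. Hence $F$ has one fixed sign on $B$ wherever it is nonzero.

Each party moves its input by at most $\tau$, to a point $m_i'\in(-1,1)$ at least $\tau$ from the cuts. The parties announce the box $B$ that contains $m'$. Suppose $\operatorname{dist}(m,Z)>2\tau$. Then no $H_j$ vanishes within $\tau/2$ of $m'$, so (2) places $|H_j(m')|$ between two fixed powers of $\tau$. Lemma 11(ii) finds the signs of the $H_j(m')$, and hence the sign of $p$ near $m'$.

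The zeros of $p$ in $\{x\in(-1,1)^k:\|x-m\|<2\tau\}$ have dimension at most $k-2$, so $p$ does not change sign in this set. The sign found is therefore negative if $\operatorname{dist}(m,Z^-)\le\tau$, and positive if $\operatorname{dist}(m,Z^-)\ge5\tau$.

Accept if the two-sided test accepts or the sign found is negative. This is correct because $Z\subseteq Z^-$. ∎

With Theorem 9, this proves the upper bound of Theorem 1(b) for every additive $p$.

## 6 Lower Bounds

Fix a fully interactive $\epsilon$-LDP tester. Put $\eta=e^\epsilon-1\le2\epsilon$ and $N=kn\eta^2$. We bound $N$ from below by each term of Theorem 1.

Let $\mathbb P_*$ be the law of the transcript $z$, including the public coins, when every datum is $0$. Group the conditional probabilities of the messages by sender. The transcript on input $(x_u)$ then has density
$$\prod_ua_u(z,x_u)\quad\text{with respect to }\mathbb P_*,\qquad a_u(z,0)=1,\qquad \frac{a_u(z,x)}{a_u(z,x')}\le e^\epsilon.$$
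For a distribution $P$, write $Pa_u=\mathbb E_{X\sim P}\,a_u(z,X)$. The next lemma uses Azuma's (1967) argument for multiplicative systems.

**Lemma 15.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of the transcript when the users draw independently from $(P_u)$ and from $(Q_u)$. Suppose $d_{\rm TV}(P_u,Q_u)\le t$ for all $u$, and put $y_u=Q_ua_u/P_ua_u-1$. Then $|y_u|\le\eta t$, and*
$$\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\le e^{Nt^2},\qquad d_{\rm KL}(\mathbb Q;\mathbb P)\le Nt^2,\qquad d_{\rm KL}(\mathbb P;\mathbb Q)\le3\,\mathbb E_{\mathbb P}\sum_uy_u^2.$$

*Proof.* We have $|Q_ua_u-P_ua_u|\le t(\sup a_u-\inf a_u)\le t\eta\inf a_u$, which bounds $y_u$.

For any set $\mathcal U$ of users, $\prod_{u\in\mathcal U}(1+y_u)$ is the likelihood ratio obtained by switching only those users to $Q_u$. It therefore has mean $1$. By inclusion–exclusion, $\mathbb E_{\mathbb P}\prod_{u\in\mathcal U}y_u=0$ for every nonempty $\mathcal U$. Hence
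$$\mathbb E_{\mathbb P}\prod_u(1+y_u)^2\le\mathbb E_{\mathbb P}\prod_u(1+\eta^2t^2+2y_u)=(1+\eta^2t^2)^{kn}\le e^{Nt^2}.$$
Jensen's inequality gives the second bound. For the third, write $d_{\rm KL}(\mathbb P;\mathbb Q)=\sum_u\mathbb E_{\mathbb P}[y_u-\log(1+y_u)]$. Now use $y-\log(1+y)\le y^2/(1+y)$ and $1+y_u\ge1/e$. ∎

From here on all populations share one standard deviation. A *patch* is a small compact neighborhood of a point in $Z^\circ$. The polynomial $p$ is Lipschitz on the cube and satisfies $p\le0$ on $S$. So each patch has a constant $K_0\ge1$ such that, for every $y$ in the patch and every $i$,
$$\operatorname{dist}(y\pm te_i,S)\ge t/K_0\qquad(0<t\le c).\tag{3}$$
Here and below, $\pm$ is the direction in which $p$ increases.

### 6.1 The Effect Size and the Unknown Variance

**Theorem 16.** *For every admissible $p$ and either choice of $S$,*
$$N\ge c\,\frac{\log(1/\beta)}{\Delta^2}\qquad\text{and}\qquad N\ge c\log\log\frac{3\sigma_{\max}}{\sigma_{\min}}.$$

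*Proof.* For the first bound, take $\sigma=\sigma_{\min}$ and compare $y$ with $y\pm K_0\Delta\sigma e_1$. The users' distributions differ by at most $K_0\Delta$ in total variation. Correctness and Lemma 15 give
$$(1-2\beta)\log\frac{1-\beta}\beta\le NK_0^2\Delta^2.$$
In particular $N\ge c$, so additive constants in later bounds can be absorbed.

For the second bound, let $s_1,\dots,s_J$ be the powers of two in $[\sigma_{\min},\min(\sigma_{\max},c)]$. Then $J\ge\log_2(\sigma_{\max}/\sigma_{\min})-C$, and we may assume $J\ge1$. Draw $j$ uniformly. Independently, draw $y$ from a curve in a patch so that $y_1$ is uniform on an interval. With standard deviation $s_j$, compare the null mean $y$ with the alternative mean $y\pm K_0s_je_1$.

For $|f|\le1$ and $G\sim\mathcal N(0,1)$, define
$$D_jf(x)=\mathbb Ef(x\pm K_0s_j+s_jG)-\mathbb Ef(x+s_jG).$$
Replacing $f$ by $f\mathbf 1_{[-2,2]}$ changes $D_jf(y_1)$ by at most $2s_j^2$. The Fourier multiplier of $D_j$ has modulus at most $K_0s_j|\xi|e^{-s_j^2\xi^2/2}$, and the squares of these bounds sum to at most $C$. Plancherel's theorem gives
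$$\mathbb E_{j,y}|D_jf(y_1)|^2\le C/J.$$

Let $V=\sum_uy_u^2$ be the sum in Lemma 15 for this pair of hypotheses. Always $V\le N$. Applying the last display to $f=(a_u(z,\cdot)-1)/\eta$ gives $\mathbb E_{j,y}V\le CN/J$ for every fixed $z$. By Cauchy–Schwarz and Lemma 15,
$$d_{\rm KL}(\mathbb P;\mathbb Q)\le3\,\mathbb E_{\mathbb P}V\le3e^{N/2}(N\,\mathbb E_*V)^{1/2}.$$
The left side is at least $1/2$ by Pinsker's inequality. Averaging over $j$ and $y$ gives $Ne^{N/2}\ge c\sqrt J$, which proves the bound. ∎

### 6.2 Doubly Logarithmic Lower Bounds

For the rest of the paper $\sigma=\sigma_{\min}$. The *discrepancy* of two priors $\pi_0,\pi_1$ on $\mu$ is
$$\operatorname{disc}=\sup_{|f_1|,\dots,|f_k|\le1}\Big|\int\prod_if_i(\mu_i)\,d(\pi_0-\pi_1)\Big|.$$
Call two priors on the cube *separated* if $\operatorname{dist}(\mu,S)\le\sigma/\log\rho$ under $\pi_0$ and $\operatorname{dist}(\mu,S)\ge\sigma$ under $\pi_1$.

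**Lemma 17.** *For separated priors,*
$$N\ge\min\Big\{\frac{\log^2\rho}{16},\ \frac1k\log\frac1{\operatorname{disc}}-C\Big\}.$$

*Proof.* Suppose $N\le\log^2\rho/16$. By Lemma 15 and Pinsker's inequality, moving $\mu$ by $\sigma/\log\rho$ changes the acceptance probability by at most $1/4$. So the tester accepts with probability at least $1/2$ under $\pi_0$, and at most $1/4$ under $\pi_1$.

Group the users by population. The transcript has density $\prod_i\ell_i(z,\mu_i)$, where $\mathbb E_*\ell_i=1$. Let $M=400ke^N$. By Cauchy–Schwarz, Markov's inequality and Lemma 15, the probability under any $\mu$ that some $\ell_i$ exceeds $M$ is at most $e^{N/2}\sqrt{k/M}=1/20$.

For each $z$, apply the definition of discrepancy to $f_i=\ell_i\mathbf 1\{\ell_i\le M\}/M$. Integrating over accepting transcripts gives $1/4\le1/10+M^k\operatorname{disc}$. ∎

**Lemma 18.** *Let $A$ be uniform on an interval $U$, and let $L\ge1$. Let $r_1,\dots,r_J\le|U|$ be positive with $r_{j+1}\ge2r_j$. Let $Y_j^0$ and $Y_j^1$ be independent of $A$, each uniform on a subinterval of $[-r_j,r_j]$ of length at least $r_j/L$. Then for all $|f|,|g_j|\le1$,*
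$$\frac1J\sum_j\Big|\mathbb Ef(A)\big[g_j(A+Y_j^0)-g_j(A+Y_j^1)\big]\Big|\le C\sqrt{\frac{\log(2L)}J}.$$

*Proof.* Let $F=f\mathbf 1_U/|U|$, and let $\psi_j$ be the difference of the densities of $Y_j^0$ and $Y_j^1$. The $j$th term is at most
$$\|F*\psi_j\|_1\le\sqrt{3|U|}\,\|F*\psi_j\|_2.$$
We have $|\hat\psi_j(\xi)|\le\min\{2r_j|\xi|,\ 2,\ 4L/(r_j|\xi|)\}$, so $\sum_j|\hat\psi_j(\xi)|^2\le C\log(2L)$. Since $\|F\|_2^2\le1/|U|$, Plancherel's theorem bounds the sum of the squared terms by $C\log(2L)$. Apply Cauchy–Schwarz. ∎

**Theorem 19.** *In the cases of Theorem 1(b), $N\ge c\log\log\rho$.*

*Proof.* In each case we construct separated priors to which Lemma 18 applies, with $J\ge c\log\rho$ and $L\le C\log\rho$. Lemma 17 then finishes the proof.

*One-sided hypotheses.* In a patch, fix $x_3,\dots,x_k$. What remains is a curve $x_2=g(x_1)$ with $g'\ne0$. Draw $\mu_1$ so that $A=g(\mu_1)$ is uniform on an interval. Draw $j\geq1$ uniformly among the indices with $r_j=2^jK_0\sigma\le c$. Under $\pi_b$ set $\mu_2=A+Y_j^b$, where $|Y_j^b|$ is uniform on $[r_j/2,r_j]$. Choose its sign so that $p<0$ for $b=0$ and $p>0$ for $b=1$. These priors are separated by (3).

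*Two-sided hypotheses, with $p$ homogeneous, additive and nonlinear.* By homogeneity we may use units in which $R=\sqrt\rho$ and $\sigma=1/\sqrt\rho$. After reflecting coordinates, Proposition 7 gives an equation $H(x)=\sum_ih_i(x_i)=0$ on the positive orthant, with $|h_i'(x)|\asymp x^{\alpha-1}$, $\alpha\ne1$ and $k\ge3$. As in Lemma 13, all its solutions in the open cube lie in $S$.

The $c_i$ do not all have the same sign. Label the coordinates so that $c_1c_2<0$ if $0<\alpha<1$, and $c_2c_3<0$ otherwise. Let $y_1\in[1,2]$, and fix small positive constants $y_4,\dots,y_k$. For large $T$, choose $y_3$ as follows and solve $H(y)=0$ for $y_2$.

| | $\alpha>1$ | $0<\alpha<1$ | $\alpha=0$ | $\alpha<0$ |
|---|---|---|---|---|
| $y_3$ | $T$ | $1/T$ | $1/T$ | $1/T$ |
| order of $y_2$ | $T$ | $1$ | $T^{c_3/c_2}$ | $1/T$ |

In every case $\max_i|h_i'(y_i)|\asymp T^\nu$ for some $\nu>0$, uniformly in $y_1$.

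We must check that no other part of $S$ is nearby. Since $p$ and $\partial_2p$ are coprime, some combination $D=B_1p+B_2\partial_2p$ with polynomial coefficients is nonzero and free of $x_2$. Choose $y_4,\dots,y_k$ so that $D$ remains a nonzero polynomial in $(x_1,x_3)$. Restrict $y_1$ to a compact interval on which its highest and lowest nonzero coefficients in $x_3$ do not vanish. Then $|D(y)|\ge T^{-q}$ for large $T$. Since $D(y)=B_2(y)\partial_2p(y)$, also $|\partial_2p(y)|\ge T^{-q}$, with a larger $q$.

Consequently, for large enough $q_1$, the cube of radius $T^{-q_1}$ around $y$ contains no zero of $\partial_2p$, and each $|h_i'|$ varies there by at most a factor of $2$. We claim that for large enough $q_2$,
$$\operatorname{dist}(x,S)\asymp|H(x)|/T^\nu\qquad\text{whenever }\|x-y\|\le T^{-q_2}\text{ and }T\le\rho^c.\tag{4}$$
For the upper bound, move the coordinate with the largest $|h_i'|$ until $H$ vanishes. For the lower bound, let $w\in S$ be nearest to $x$, so that $\|w-y\|\le2T^{-q_2}$. Moving $w$ along $e_2$ by at most $T^{O(1)}\|w-y\|$ reaches a zero $w'$ of $H$, still inside the cube of radius $T^{-q_1}$. Both $w$ and $w'$ are zeros of $p$, so Rolle's theorem gives $w=w'$. Thus $H(w)=0$ and $|H(x)|\le CT^\nu\|x-w\|$.

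Now draw $j$ uniformly from $\{1,\dots,\lfloor c\log\rho\rfloor\}$. Set $T=T_0\,2^{j/\nu}$ and $r_j=C\sigma T^\nu$, where $T_0$ is a large constant. Draw $y_1$ so that $A=-h_1(y_1)$ is uniform. Under $\pi_b$, obtain $\mu$ from $y$ by changing the second coordinate so that $H(\mu)=Y_j^b$, where
$$Y_j^0\sim\mathrm{Unif}[0,\ c\sigma T^\nu/\log\rho],\qquad Y_j^1\sim\mathrm{Unif}[r_j/2,\ r_j].$$
The change is at most $\sigma T^{O(1)}$. If the constant in the range of $j$ is small enough, all points lie in the cube, the $r_j$ are small, and (4) applies. The priors are then separated.

Finally, $\mu_1$ is a function of $A$, and the other coordinates are functions of $j$ and $A+Y_j^b$. So Lemma 18 bounds the discrepancy. ∎

### 6.3 The Logarithmic Lower Bound

Let $p$ be non-additive, and return to the units $R=1$, $\sigma=1/\rho$. By Lemma 6 there are a patch $x_k=g(x)$ over a cube $U\subset\mathbb R^{k-1}$ and distinct $i,j<k$ such that one of the following holds throughout $U$:

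* $|\partial_lL_{ij}|\ge c$ for some fixed $l\notin\{i,j\}$, or
* $|\partial_i\partial_jL_{ij}|\ge c$.

**Lemma 20.** *For any measurable functions $u,v$ and any $\theta\le1$, the set*
$$E=\{x\in U:|L_{ij}(x)-u(x_i)+v(x_j)|\le\theta\}$$
*has volume at most $C\theta^{1/4}$.*

*Proof.* In the first case, every line in direction $e_l$ meets $E$ in measure at most $C\theta$.

In the second case, fix all coordinates other than $x_i,x_j$, and let $E'$ be the resulting slice. If both $(s,t)$ and $(s',t)$ lie in $E'$, then
$$|L_{ij}(s,t)-L_{ij}(s',t)-u(s)+u(s')|\le2\theta.$$
The expression inside has $t$-derivative of constant sign and magnitude at least $c|s-s'|$. The set of such $t$ therefore has measure at most $C\min\{1,\theta/|s-s'|\}$. By Cauchy–Schwarz,
$$|E'|^2\le C\iint\min\{1,\theta/|s-s'|\}\,ds\,ds'\le C\sqrt\theta.$$
Integrate over the remaining coordinates. ∎

**Theorem 21.** *If $p$ is not additive, then $N\ge c\log\rho$ for either choice of $S$.*

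*Proof.* Let $\psi_0$ be the triangular density on $[-r,r]$, where $r=\sigma/\log\rho$. Let $\psi_1$ be its translate by $\pm2K_0\sigma$. Under $\pi_b$, draw $x$ uniformly from $U$, draw $Y\sim\psi_b$, and set $\mu=(x,g(x)+Y)$. These priors are separated by (3). By Lemma 17, it suffices to prove
$$\operatorname{disc}\le C\kappa,\qquad\text{where }\kappa=\sigma^{1/100}.$$
Put $\psi=\psi_0-\psi_1$. Then $\|\psi'\|_1\le4/r$ and $|\hat\psi(\lambda)|\le\min\{2,C\sigma|\lambda|\}$. Fix $f_1,\dots,f_k$ bounded by $1$.

*Step 1: linearization.* Partition $U$ into cubes $B=\prod_lI_l$ of side $\delta\asymp\sigma^{2/3}$. On each cube, replace $g$ by its tangent map $a_0+\sum_la_lx_l$ at the center, where $c\le|a_l|\le C$ for $l\ge1$. This changes the integral defining the discrepancy by at most $C\delta^2\|\psi'\|_1\le C\kappa$. It remains to bound the average over $B$ of
$$T_B=\delta^{1-k}\int_B\int_{\mathbb R}\prod_{l=1}^kf_l(x_l)\ \psi\Big(x_k-a_0-\sum_{l<k}a_lx_l\Big)\,dx_k\,dx.$$
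Always $|T_B|\le2$.

*Step 2: local frequencies.* Let $F_l=f_l\mathbf 1_{I_l}$ for $l<k$. Let $F_k$ be the restriction of $f_k$ to an interval of length $C\delta$ that contains all relevant values of $x_k$. Then $\|\hat F_l\|_\infty\le C\delta$ and $\|\hat F_l\|_2^2\le C\delta$ for every $l$. Fourier inversion for $\psi$ gives
$$|T_B|\le C\delta^{-2}\int|\hat\psi(\lambda)|\,|\hat F_i(\lambda a_i)|\,|\hat F_j(\lambda a_j)|\,|\hat F_k(-\lambda)|\,d\lambda.$$
Consider the three regions
$$|\lambda|\le\kappa/\sigma,\qquad|\hat F_i(\lambda a_i)|\le\kappa\delta,\qquad|\hat F_j(\lambda a_j)|\le\kappa\delta.$$
Each contributes at most $C\kappa$. To see this, bound $\hat\psi$ and one of $\hat F_i,\hat F_j$ pointwise, and apply Cauchy–Schwarz to the other two factors.

Call $B$ *bad* if some $\lambda$ lies outside all three regions. Every other cube has $|T_B|\le C\kappa$.

*Step 3: few cubes are bad.* The function $|\hat F_i|$ is $(\delta^2/4)$-Lipschitz. So if $|\hat F_i(\xi)|>\kappa\delta$, the interval of radius $\kappa/\delta$ around $\xi$ contributes at least $\kappa^3\delta/2$ to $\|\hat F_i\|_2^2$. A maximal $(2/\delta)$-separated set of such frequencies therefore has at most $M=C\kappa^{-3}$ elements. List them as $\xi_1(I_i),\xi_2(I_i),\dots$, and define $\zeta_1(I_j),\zeta_2(I_j),\dots$ in the same way for $F_j$. Each list depends on only one side of $B$.

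If $B$ is bad, there are $|\lambda|>\kappa/\sigma$ and indices $s,t\le M$ with
$$|\xi_s(I_i)-\lambda a_i|\le2/\delta,\qquad|\zeta_t(I_j)-\lambda a_j|\le2/\delta.$$
Both relative errors are at most $C\sigma/(\kappa\delta)$. Taking logarithms and subtracting eliminates $\lambda$. Since $L_{ij}$ differs from $\log|a_i/a_j|$ by $O(\delta)$ on $B$, every $x\in B$ satisfies
$$\big|L_{ij}(x)-\log|\xi_s(I_i)|+\log|\zeta_t(I_j)|\big|\le\theta,\qquad\theta=C\sigma^{1/3}/\kappa.$$
For fixed $(s,t)$, the two logarithms are step functions of $x_i$ and of $x_j$, which we set to zero where undefined. Apply Lemma 20 to each pair $(s,t)$. The bad cubes have total volume at most
$$CM^2\theta^{1/4}\le C\kappa^{-25/4}\sigma^{1/12}=C\sigma^{1/48}\le C\kappa.$$
Thus the average of $|T_B|$ is at most $C\kappa$. ∎

Theorems 16, 19 and 21, together with $N\le4kn\epsilon^2$, complete the proof of Theorem 1.

The last proof uses only a $C^3$ piece of the boundary of $S$ on which the partial derivatives of $g$ are nonzero and (1) fails. One such piece forces the full logarithmic cost, whether or not the hypothesis is algebraic.

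Homogeneity cannot be dropped from the two-sided part of (b). For $p=\sum_ix_i^2-1/4$, the value $|p|$ is comparable to the distance from $Z$, so Lemma 11(i) gives $\Lambda=0$. We leave open the exact order for the other inhomogeneous additive equations, and the classification of hypotheses defined by several nonlinear equations.
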